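\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\title{The exact limit of sparse Gibbs posteriors\\ in high-dimensional quantile prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian methods for high-dimensional quantile regression combine the quantile loss with a heavy-tailed shrinkage prior. Their known prediction guarantees are upper bounds for small learning rates. This paper computes the limit of these posteriors at every learning rate proportional to the sample size, fixed or learned, for a Gaussian design with integrable noise and many more covariates than observations. The posterior concentrates on the maximizers of an explicit function of three real variables. The prior enters through one number $m\in(0,1]$, and the posterior mean retains a fraction $1-m$ of the squared slope error of a posterior draw. We deduce the exact critical learning rate of the PAC-Bayesian estimator with a scaled Student-t prior. We also show that horseshoe quantile regression has an inconsistent posterior for every log-concave noise other than the asymmetric Laplace law. Under Gaussian noise its predicted quantiles have limiting coverage $1/2$, whatever level is requested. A sufficiently small learning rate restores the sparse rate without a bounded loss.
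\end{abstract}

\section{Introduction}

Macroeconomic forecasting and the analysis of gene expression both call for conditional quantiles estimated from far more covariates than observations. This paper asks when Bayesian methods built on the quantile loss succeed at this task, and what they converge to when they fail.

Quantile regression goes back to \cite{KB}, and its $\ell_1$-penalized form is well understood in sparse models \cite{BC}. The Bayesian version \cite{YM} uses an asymmetric Laplace working likelihood, whose scale $\sigma$ usually receives an inverse gamma prior \cite{KK}. Fixing $\sigma$ instead gives the Gibbs posterior with learning rate $\lambda=n/\sigma$. In fixed dimension the misspecification does limited harm. The posterior is consistent \cite{SRG}, and its variance can be corrected by a sandwich formula \cite{Sr,YWH}. This theory extends to shrinkage priors when the dimension $d$ grows sufficiently slowly with the sample size $n$ \cite{LH}.

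Less is known when $d>n$. Kohns and Szendrei \cite{KS} proposed the horseshoe prior \cite{CPS} for this setting. Mai \cite{Mai} studied the Gibbs posterior with the scaled Student-t prior of \cite{DT} and bounded its excess risk by a multiple of $s\log(nd)/n$, where $s$ is the sparsity. His theorem assumes a bounded loss, a Bernstein condition, a prior truncated to an $\ell_1$ ball, and a learning rate set by the constants in these conditions. He also observed that the horseshoe method has no corresponding theory. More recently, \cite{WQZ} obtained selection consistency for a modified (``thinned'') spike-and-slab posterior, which is not among the posteriors studied here. General sufficient conditions on the learning rate are given in \cite{Zh,GM,SM}.

Misspecified posteriors are also known to overfit. Inconsistency was proved for constructed classification problems in \cite{GL}, and the worst-case limiting error of two-part codes in classification was found in \cite{ZS}. The experiments in \cite{GO,HKMG} show overfitting in Gaussian regression with heteroscedastic noise, including under the horseshoe. Those papers trace it to mixtures of the model that fit better than any of its members, and \cite{HKMG} shows that a variance ratio governs the central condition locally. The same mechanism operates here. Our contribution is to solve the resulting problem exactly for sparse quantile regression.

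\begin{enumerate}
\item When $d/n\to\infty$, the intercept error, the norm of the slope error and the scale concentrate on the maximizers of an explicit function $\Phi_m$ (Theorem \ref{thm_limit}). We also find the limiting error of the posterior mean (Theorem \ref{thm_mean}).
\item There is a sharp critical learning rate (Theorem \ref{thm_rate}). For Mai's estimator without truncation, with $d=n^a$ and a log-concave noise density $f$, it is
\[
\lambda_c=\frac{6a+3}{2(a-1)}\cdot\frac{nf(0)}{\tau(1-\tau)} .
\]
\item The question about the horseshoe has a negative answer. With a learned scale, its posterior is inconsistent for every log-concave noise except the asymmetric Laplace law (Theorem \ref{thm_learned}). Under Gaussian noise, the coverage of its predictions tends to $1/2$ at every level $\tau$ (Corollary \ref{cor_cover}). The benefit of sparsity is lost even when $d\le n$ (Theorem \ref{thm_alld}).
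\end{enumerate}

The proofs adapt several existing tools. The upper bound uses fractional powers of prior masses, as in \cite{Wa,Zh}. One lower bound selects columns in stages, as in sparse regression codes \cite{VST}, along the optimal control in the Bou\'e--Dupuis formula \cite{BD}; see \cite{MZ} for stochastic control of projections of Gaussian data. The other lower bound and the analysis of the mean use interpolation and integration by parts from spin glass theory \cite{Ta}.

Section \ref{sc_model} defines the posteriors and Section \ref{sc_theory} states the results. Section \ref{sc_sim} compares them with published simulations, and Section \ref{sc_concl} concludes. The proofs are in Appendix \ref{sc_proofs}.

\section{Model and method}\label{sc_model}

{\bf Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\mathcal K$ for the Kullback--Leibler divergence, and $Z$ for an independent standard normal variable with density $\phi$. Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

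\subsection{Problem statement}

Fix $\tau\in(0,1)$ and put $v=\tau(1-\tau)$, $\psi(z)=\tau-1_{\{z\le0\}}$ and $\ell(z)=z\psi(z)$. We observe $n$ independent copies $(Y_i,X_i)$ of
\[
Y=\alpha^*+X^\top\theta^*+u,\qquad X\in\R^d,\qquad \PP(u\le0)=\tau .
\]
The quantile risk is $R(\alpha,\theta)=\E\,\ell(Y-\alpha-X^\top\theta)$, and $R_n$ is its empirical version. Put $R^*=\E\,\ell(u)$ and $R_n^*=R_n(\alpha^*,\theta^*)$. The excess risk is $\cE=R-R^*$.

\subsection{Sparse Gibbs posteriors}

Let $p_\sigma(z)=(v/\sigma)e^{-\ell(z)/\sigma}$ be the asymmetric Laplace density. Under the prior $\Pi$, the parameters $\alpha,\theta,\sigma$ are independent. The posterior is
\[
{\rm d}\hat\rho=\frac{\cL\,{\rm d}\Pi}{\cZ},\qquad
\cL(\alpha,\theta,\sigma)=\prod_{i=1}^np_\sigma(Y_i-\alpha-X_i^\top\theta),\qquad
\cZ=\int\cL\,{\rm d}\Pi ,
\]
and $(\hat\alpha,\hat\theta)$ denotes the posterior mean. We consider two treatments of $\sigma$. With a \emph{fixed scale}, $\sigma$ is a positive constant and $\hat\rho$ is the Gibbs posterior with $\lambda=n/\sigma$. With a \emph{learned scale}, $\sigma$ has a fixed continuous positive prior density on $(0,\infty)$.

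The prior $\pi$ of $\theta$ is defined by $\theta_j=\varsigma\xi_j$, where the $\xi_j$ are independent with density $h$. The prior of \cite{Mai}, without truncation, has $h(x)\propto(1+x^2)^{-2}$ and a deterministic $\varsigma$. For the horseshoe, $\xi_j$ is a normal variable times a half-Cauchy variable, and $\varsigma$ is half-Cauchy.

\section{Theoretical results}\label{sc_theory}

\subsection{Assumptions}

\begin{assume}\label{as_data}
$X\sim\mathcal N(0,I_d)$. The noise $u$ is independent of $X$, satisfies $\E|u|<\infty$, and has a density $f$ that is continuous and positive at $0$. Neither $f$ nor $\alpha^*$ depends on $n$.
\end{assume}

This is the design simulated in \cite{Mai}. The linear quantile model is correct and the noise is homoscedastic.

\begin{assume}\label{as_sparse}
$\|\theta^*\|_0\le s$ and $\|\theta^*\|_\infty\le C$, where $s\ge1$ and $s\log(nd)=o(n\wedge d)$.
\end{assume}

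\begin{assume}\label{as_prior}
The prior density of $\alpha$ is fixed, continuous and positive. The density $h$ is symmetric and, for some $\nu>0$, satisfies $c(1+|x|)^{-\nu-1}\le h(x)\le C|x|^{-\nu-1}$. One of the following holds.
\begin{itemize}
\item[(H)] $\varsigma$ is independent of $\xi$ and has a prior density that is at least $c\varsigma^{C}$ on $(0,1]$. We then put $m=1$.
\item[(F)] $\varsigma=\varsigma_n$ is deterministic, $d/n\to\infty$, and
\[
\frac{\log(d/n)}{\Lambda_n}\to m\in\bigl(0,\min(1,2/\nu)\bigr),\qquad
\Lambda_n:=\nu\log\frac1{\varsigma\sqrt n}.
\]
\end{itemize}
\end{assume}

The horseshoe satisfies (H) with $\nu=1$, by the density bounds in \cite{CPS}. In case (F), the prior probability that a coefficient exceeds $n^{-1/2}$ is of order $e^{-\Lambda_n}$. Thus $m$ compares the information gained by choosing one covariate out of $d/n$ with the price that the prior charges for using it.

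Assumptions \ref{as_data}--\ref{as_prior} are in force throughout.

\subsection{Main results}

\subsubsection{The limit of the posterior}

Put
\[
b=\alpha-\alpha^*,\qquad \Delta=\theta-\theta^*,\qquad r=\|\Delta\|,\qquad t=(b,r,\sigma),
\]
and define $\hat b,\hat\Delta,\hat r$ in the same way from $(\hat\alpha,\hat\theta)$. The risk equals $\E\,\ell(u-b-rZ)$, so it is determined by $t$.

Let $\cT$ consist of all $t$ with $b\in\R$, $r\ge0$, $\sigma$ in the closed support of its prior, and $(r,\sigma)\ne(0,0)$. Let $W$ have density $p_1$, and let $p_{\sigma,r}$ be the density of $\sigma W+rZ$. For $\sigma>0$ define
\begin{equation}\label{eq_Phi}
\Phi_m(t)=\frac1m\,\E\log\E_Z\bigl[p_\sigma(u-b-rZ)^m\bigr].
\end{equation}
In particular $\Phi_1(t)=\E\log p_{\sigma,r}(u-b)$, and we use this formula at $\sigma=0$ as well. For $m<1$ put $\Phi_m(b,r,0)=-\infty$. Let $\cM$ be the set of maximizers of $\Phi_m$ on $\cT$.

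\begin{theorem}\label{thm_limit}
Let $d/n\to\infty$, with a fixed or learned scale. Then $\cM$ is nonempty and compact, and $n^{-1}\log\cZ\to\max\Phi_m$ in probability. For every open $U\supset\cM$ there is $c>0$ such that, w.h.p.,
\[
\int_{\{t\notin U\}}(1+|b|+r)\,{\rm d}\hat\rho\le e^{-cn}.
\]
\end{theorem}

For $m=1$, the irrelevant covariates act as a Gaussian random effect whose variance $r^2$ carries no prior cost at exponential order. The posterior uses this effect to improve the fit of the asymmetric Laplace law to the noise. The next theorem shows how much of the resulting error survives averaging.

\begin{theorem}\label{thm_mean}
Let $d/n\to\infty$, and suppose that $r>0$ and $\sigma>0$ at every point of $\cM$. In case (H), $\hat r\to0$ in probability. In case (F), $\liminf\E(\hat r^2\wedge1)>0$. If moreover $\cM=\{(b_\circ,r_\circ,\sigma_\circ)\}$, then in both cases $\hat b=b_\circ+o_P(1)$, $\hat r\le r_\circ+o_P(1)$, and
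\[
\E\bigl(\|\hat\theta-\theta^*\|^2\wedge r_\circ^2\bigr)\to(1-m)\,r_\circ^2 .
\]
\end{theorem}

\subsubsection{The critical learning rate}

We call the posterior \emph{consistent} if $\int\cE\,{\rm d}\hat\rho\to0$ in probability. By convexity, the posterior mean is then consistent too. We say that the posterior \emph{fails} if $\hat\rho(\|\theta-\theta^*\|\le c)\to0$ in probability for some $c>0$. Put
\[
\sigma_c=\inf\{\sigma>0:\ \Phi_1(b,r,\sigma)\le\Phi_1(0,0,\sigma)\text{ for all }b,r\}.
\]

\begin{theorem}\label{thm_rate}
Consider a fixed scale $\sigma$.
\begin{itemize}
\item[(a)] We have $v/f(0)\le\sigma_c<\infty$. If $f$ is log-concave, then $\sigma_c=v/f(0)$.
\item[(b)] Let $d/n\to\infty$. The posterior is consistent if $\sigma>m\sigma_c$ and fails if $\sigma<m\sigma_c$. In the latter case, under (F), $\hat\theta$ is also inconsistent.
\item[(c)] Let $\pi$ be any prior such that
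\begin{equation}\label{eq_mass}
\pi(\|\theta-\theta^*\|_1\le2/n)\ge e^{-Cs\log(nd)},
\end{equation}
as holds in case (H). For every compact interval $I\subset(\sigma_c,\infty)$, w.h.p.,
\[
\cE(\hat\alpha,\hat\theta)\le\int\cE\,{\rm d}\hat\rho\le C\,\frac{s\log(nd)}n
\qquad\text{simultaneously for all }\sigma\in I .
\]
\end{itemize}
\end{theorem}

Part (c) gives the rate of \cite{Mai} with an unbounded loss and only one moment of the noise. Since $\E\|X\|\le\sqrt d$, the tuning proposed there is $\varsigma=1/(nd)$.

\begin{cor}\label{cor_mai}
Let $h(x)\propto(1+x^2)^{-2}$, $\varsigma=1/(nd)$ and $\log d/\log n\to a\in(1,\infty)$. Let $f$ be log-concave and $\lambda=\beta n$. Put
\[
\beta_c=\frac{6a+3}{2(a-1)}\cdot\frac{f(0)}{\tau(1-\tau)} .
\]
The posterior and its mean are both consistent if $\beta<\beta_c$, and both inconsistent if $\beta>\beta_c$. They attain the rate $s\log(nd)/n$ if $\beta<f(0)/v$.
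\end{cor}

\begin{rmk}\label{rmk_fix}
Part (c) permits a data-dependent scale. For log-concave noise, \cite[Proposition 4.1]{Bo} gives $f(0)\ge\min(\tau,1-\tau)/(\sqrt3\,{\rm sd}(u))$, and hence $\sigma_c\le\sqrt3\,{\rm sd}(Y)$. If $\|\theta^*\|$ is bounded, fixing $\sigma$ at twice the sample standard deviation of the responses therefore gives the horseshoe the rate $s\log(nd)/n$ at every level.
\end{rmk}

\subsubsection{Learning the scale}

Put $\sigma^*=\sigma$ for a fixed scale and $\sigma^*=R^*$ for a learned scale, and define
\[
\Gamma=\frac{\tau(1-\tau)}{\sigma^*f(0)} .
\]
In fixed dimension, $\Gamma$ is the ratio of the sampling variance to the posterior variance, that is, the correction factor of \cite{Sr,YWH}. In high dimension it also bears on consistency.

\begin{theorem}\label{thm_learned}
Consider a learned scale.
\begin{itemize}
\item[(a)] If $d/n\to\infty$ and $m\Gamma>1$, the posterior fails. Under (F), $\hat\theta$ is also inconsistent.
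\item[(b)] If $f$ is log-concave, then $\Gamma>1$ unless $f=p_\sigma$ for some $\sigma$.
\item[(c)] Let $\epsilon$ be integrable, with a density that is continuous and positive on an open interval and zero outside it. Let $Q$ be its quantile function, and let $R^*(\tau)$ and $\Gamma(\tau)$ correspond to $u=\epsilon-Q(\tau)$. Then
\[
\int_0^1\Gamma(\tau)R^*(\tau)\,{\rm d}\tau=2\int_0^1R^*(\tau)\,{\rm d}\tau .
\]
Hence, in case (H) with $d/n\to\infty$, every such noise makes the posterior fail on an interval of levels.
\end{itemize}
\end{theorem}

For Gaussian noise, $\Gamma=v/\phi(z_\tau)^2$, where $z_\tau$ is the standard normal quantile. This equals $\pi/2$ at the median and diverges as $\tau\to0$ or $1$. So every prior of type (F) also fails at sufficiently extreme levels.

The practical effect is seen in the coverage $\hat\tau=\PP(Y\le\hat\alpha+X^\top\hat\theta\mid\text{data})$ at a new observation, which should be close to $\tau$.

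\begin{cor}\label{cor_cover}
Consider case (H) with a learned scale and $d/n\to\infty$.
\begin{itemize}
\item[(a)] If $u$ is Gaussian, then $\cM=\{(\E u,{\rm sd}(u),0)\}$. For every $\tau$,
\[
\hat\tau\to\tfrac12\ \text{ in probability},\qquad
R(\hat\alpha,\hat\theta)\ge e^{z_\tau^2/2}R^*-o_P(1).
\]
\item[(b)] Let $u=\epsilon-Q(\tau)$, where $\epsilon$ has finite variance and a continuous positive density on $\R$. There is $c>0$, not depending on $\tau$, such that for each $\tau$ we have $c\le\hat\tau\le1-c$ w.h.p.
\end{itemize}
\end{cor}

The last theorem places no condition on the ratio $d/n$.

\begin{theorem}\label{thm_alld}
Consider case (H), with a fixed or learned scale, and let $\Gamma>1$. There is $c>0$ such that
\[
\hat\rho\bigl(\|\theta-\theta^*\|^2\le c\min(1,d/n)\bigr)\to0
\]
in probability and, w.h.p.,
\[
R_n(\hat\alpha,\hat\theta)\le R_n^*-c\min(1,d/n),\qquad
\cE(\hat\alpha,\hat\theta)\ge c\min(d/n,n/d).
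\]
\end{theorem}

Thus for $d\le n$ the error is at least of order $d/n$, even if $\theta^*=0$. For $d\asymp n$ the posterior mean is inconsistent, including at the median.

\begin{rmk}
In case (H) the intercept may also be shrunk together with the slopes. The upper bounds in that case hold for every prior, and in Lemma \ref{lem_H} the intercept counts as one more active coordinate.
\end{rmk}

\section{Comparison with published simulation studies}\label{sc_sim}

We ran no new experiments. Table \ref{tb} lists the errors reported for the horseshoe in \cite[Tables 1 and 3]{Mai}, with $\mathcal N(0,9)$ noise and $s=5$, beside the smallest possible risk $R^*=3\phi(z_\tau)$.

\begin{table}[h]
\centering
\caption{Mean quantile loss of the horseshoe, as reported in \cite{Mai}.}\label{tb}
\begin{tabular}{lcccc}
\hline\hline
quantile & $\Gamma$ & $R^*$ & $(n,d)=(50,100)$ & $(n,d)=(200,400)$\\ \hline
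$\tau=0.1$ & 2.92 & 0.526 & 0.116 & 0.324\\
$\tau=0.5$ & 1.57 & 1.197 & 0.412 & 0.692\\
$\tau=0.9$ & 2.92 & 0.526 & 0.118 & 0.317\\
\hline\hline
\end{tabular}
\end{table}

The error measure in \cite{Mai} is an average over the $n$ observations. All six values are far below $R^*$, so they indicate overfitting. This agrees with the bound on the training loss in Theorem \ref{thm_alld}, although two sample sizes cannot test an asymptotic statement.

\section{Conclusion}\label{sc_concl}

Formula \eqref{eq_Phi} determines the limiting behaviour of sparse Gibbs posteriors for quantile prediction under a Gaussian design. It locates the critical learning rate of the Student-t method, and it shows that learning both the scale and the shrinkage level makes the posterior inconsistent in ordinary examples. Fixing the scale as in Remark \ref{rmk_fix} removes the problem.

Correlated or non-Gaussian designs and heteroscedastic noise are not covered. We have not determined the behaviour at $\sigma=m\sigma_c$, the rate of convergence for $m\sigma_c<\sigma\le\sigma_c$, or general conditions for $\cM$ to be a single point. In Corollary \ref{cor_cover}(a) the limiting scale is zero, so Theorem \ref{thm_mean} does not apply and the limit of $\hat r$ remains open there.

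\appendix
\section{Proofs}\label{sc_proofs}

Let $S$ be a set of $s$ indices containing the support of $\theta^*$. Let $\X$ be the $n\times d$ design matrix, and let $\E_X$ denote expectation over $\X$ given the noise. Since $\log d=o(n)$, w.h.p.\ every column of $\X$ has norm at most $2\sqrt n$. On that event $R_n$ is $2$-Lipschitz in $\theta$ for the $\ell_1$ norm. Put $\delta=|b|+r$.

Let $\hat\Phi(t)=n^{-1}\sum_i\log p_{\sigma,r}(u_i-b)$. The variables $X_i^\top\Delta$ are independent $\mathcal N(0,r^2)$, so $\E_X\cL=e^{n\hat\Phi(t)}$. By Markov's inequality, for any nonrandom weight $\omega_n\ge0$, w.h.p.
\begin{equation}\label{eq_anneal}
\int\omega_n(t)\,\cL\,{\rm d}\Pi\le n\sup_{t\in\cT}\omega_n(t)e^{n\hat\Phi(t)} .
\end{equation}
For $\sigma>0$ put
\[
g_t(z)=\log\frac{p_{\sigma,r}(z-b)}{p_\sigma(z)}=\log\E_Ze^{[\ell(z)-\ell(z-b-rZ)]/\sigma},\qquad
\Psi(t)=\E g_t(u),\qquad \hat\Psi(t)=\frac1n\sum_ig_t(u_i).
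\]
By Jensen's inequality, $\sigma g_t(z)$ is nonincreasing in $\sigma$, and strictly decreasing if $r>0$. Also
\begin{equation}\label{eq_scaling}
\Phi_m(b,r,\sigma)-\Phi_m(0,0,\sigma)=m^{-1}\Psi(b,r,\sigma/m).
\end{equation}
Changing $\alpha$ by at most $1/n$, and multiplying $\sigma$ by a factor in $[1,1+1/n]$, reduces $\log\cL$ by at most $1+1/\sigma$. Therefore, uniformly over admissible $(b,\sigma)$ in a compact subset of $\R\times(0,\infty)$,
\begin{equation}\label{eq_nuis}
\cZ\ge cn^{-2}\int\cL(\alpha^*+b,\theta,\sigma)\,\pi({\rm d}\theta).
\end{equation}
The lemmas used below are proved in Section \ref{sc_lemmas}.

\subsection{Proofs for the limit}

\begin{proof}[\bf Proof of Theorem \ref{thm_limit}]
By Lemma \ref{lem_env}, $\cM$ is nonempty and compact and $\Phi^*=\max\Phi_m$ is finite.

\emph{Step 1.} If $r,\sigma>0$, then $\log\cZ\ge n\Phi_m(t)-o_P(n)$. In case (F) this is Lemma \ref{lem_F}. In case (H) it follows from Lemma \ref{lem_H} with $k=n/\sqrt{\log(d/n)}$ and the law of large numbers. Jensen's inequality gives
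\[
\Phi_m(t)\ge\E\log p_\sigma(u-b-rZ),\qquad \Phi_1(t)\ge\E\log p_{0,r}(u-b-\sigma W).
\]
Letting $r\downarrow0$ or $\sigma\downarrow0$ shows that the supremum over $r,\sigma>0$ equals $\Phi^*$. Hence $\log\cZ\ge n\Phi^*-o_P(n)$.

\emph{Step 2.} By Lemma \ref{lem_env} and \eqref{eq_anneal}, there is a compact $K\subset\cT$ such that w.h.p.\ $\int_{t\notin K}(1+\delta)\cL\,{\rm d}\Pi\le e^{n(\Phi^*-1)}$. On the compact set $K\setminus U$ we have $\Phi_m<\Phi^*-3c$ for some $c>0$. Covering it by finitely many neighbourhoods from Lemma \ref{lem_up} gives, w.h.p.,
\[
\int_{t\in K\setminus U}(1+\delta)\cL\,{\rm d}\Pi\le e^{n(\Phi^*-2c)}.
\]
With Step 1 this proves the concentration. Covering all of $K$ in the same way gives $\log\cZ\le n\Phi^*+o_P(n)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_mean}]
Let $K$ be a compact neighbourhood of $\cM$ in $\cT$ on which $r,\sigma>0$. For $t\in K$, let $\E_t$ refer to the law under which $u$ has density $f$ and, given $u$, the variable $Z$ has density proportional to $\phi(z)p_\sigma(u-b-rz)^m$. This conditional density is at most $Ce^{C|z|}\phi(z)$, uniformly in $u$ and $t\in K$.

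\emph{Step 1: empirical averages.} Let $F(u,y)$ be a test function as in Lemma \ref{lem_up}. Put
\[
F_n=\frac1n\sum_iF(u_i,b+X_i^\top\Delta),\qquad \bar F(t)=\E_tF(u,b+rZ).
\]
The function $\bar F$ is continuous, and $\Phi_m^{\pm\eta F}=\Phi_m\pm\eta\bar F+O(\eta^2)$ uniformly on $K$. Fix a small $\eta>0$. By Lemma \ref{lem_up} and Theorem \ref{thm_limit}, each $t_0\in K$ has a neighbourhood on which $\bar F$ varies by at most $\eta$ and over which, w.h.p., $\int e^{n\eta|F_n-\bar F(t_0)|}{\rm d}\hat\rho\le e^{Cn\eta^2}$. Take a finite cover, apply Jensen's inequality and use $\hat\rho(t\in K)\to1$. Letting $\eta\downarrow0$ gives
\begin{equation}\label{eq_emp}
\int_{t\in K}|F_n-\bar F(t)|\,{\rm d}\hat\rho=o_P(1).
\end{equation}
This also holds for $F(u,y)=\psi(u)\psi(u-y)$. Indeed, that function lies between two Lipschitz test functions whose $\E_t$-means are arbitrarily close, uniformly on $K$.

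Define
\[
A(t)=\frac1\sigma\E_t[\psi(u)\psi(u-b-rZ)],\qquad
A_n=\frac1{n\sigma}\sum_i\psi(u_i)\psi(u_i-b-X_i^\top\Delta).
\]
Integration by parts in $z$, together with $\E\psi(u)=0$, gives
\begin{equation}\label{eq_scalarIBP}
\E_t[\psi(u)(b+rZ)]=mr^2A(t).
\end{equation}
Moreover $\E_t[\psi(u-b-rZ)\mid u]=-(\sigma/m)(\log p_{\sigma/m,r})'(u-b)$. This function of $u$ is nondecreasing by log-concavity. It is analytic and nonconstant, so it is strictly increasing. Its covariance with $\psi(u)$ is therefore positive, and $c\le A\le C$ on $K$.

\emph{Step 2: integration by parts in the design.} Let $\langle\cdot\rangle$ denote the mean under the probability measure proportional to $A(t)^{-1}1_{\{t\in K\}}\,{\rm d}\hat\rho$. Put $M=\langle A\Delta\rangle$. By Theorem \ref{thm_limit},
\begin{equation}\label{eq_M}
\|M/\langle A\rangle-\hat\Delta\|=o_P(1).
\end{equation}
Let $\boldsymbol\psi=(\psi(u_i))_i$, $e=\boldsymbol\psi/\|\boldsymbol\psi\|$ and $\gamma=\X^\top e$. Given the noise and $(I-ee^\top)\X$, the vector $\gamma$ is standard Gaussian. The bounded map $\gamma\mapsto M$ is Lipschitz, with Jacobian
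\[
\nabla M=\frac n{\|\boldsymbol\psi\|}\Bigl(\langle AA_n\Delta\Delta^\top\rangle-\langle A\Delta\rangle\langle A_n\Delta\rangle^\top\Bigr).
\]
The matrix in parentheses has bounded Frobenius norm. Stein's first and second order identities \cite{BZ} state that $\gamma^\top M-{\rm tr}\,\nabla M$ has mean zero and second moment $\E\|M\|^2+\E\,{\rm tr}[(\nabla M)^2]$. Multiplying by $\|\boldsymbol\psi\|/n$ shows that
\[
D_n=\Bigl\langle\frac An\sum_i\psi(u_i)X_i^\top\Delta\Bigr\rangle-\langle AA_nr^2\rangle+M^\top\langle A_n\Delta\rangle
\]
has mean zero and bounded second moment. By \eqref{eq_emp}, \eqref{eq_scalarIBP} and $n^{-1}\sum_i\psi(u_i)\to0$,
\[
D_n=\|M\|^2-(1-m)\langle A^2r^2\rangle+o_P(1).
\]
Uniform integrability now yields $\E\|M\|^2-(1-m)\E\langle A^2r^2\rangle\to0$. The first two assertions follow from \eqref{eq_M}, since $A$ and $r$ are bounded above and below on $K$. If $\cM=\{t_\circ\}$, then $t$ concentrates at $t_\circ$ by Theorem \ref{thm_limit}, and the factor $A(t_\circ)^2$ cancels. The same theorem gives $\hat b=b_\circ+o_P(1)$ and $\hat r\le\int r\,{\rm d}\hat\rho=r_\circ+o_P(1)$.
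\end{proof}

\subsection{Proofs for the learning rate}

\begin{proof}[\bf Proof of Theorem \ref{thm_rate}]
(a) Expansion \eqref{eq_expand} gives $\sigma_c\ge v/f(0)$. By Lemma \ref{lem_local},
\[
\sigma\Psi(t)\le-c_1\min(r^2,r)+r^2/(2\sigma)
\]
for some $c_1>0$. This is nonpositive when $\sigma\ge1/(2c_1)$ and $r\le2c_1\sigma$. When $r>2c_1\sigma$, we have $\PP(|z-rZ/\sigma|\ge2c_1)\ge\PP(Z\ge1)$ for every $z$. Hence
\[
\Psi(t)\le R^*/\sigma+\sup_z\log\E e^{-\ell(z-rZ/\sigma)}\le R^*/\sigma-c,
\]
with $c$ independent of $\sigma$. This proves $\sigma_c<\infty$.

Let $f$ be log-concave, put $\sigma'=v/f(0)$, and let $u'$ have density $p_{\sigma'}$. The distribution and survival functions of $u$ are log-concave. The tangents to their logarithms at zero give, for $z\ge0$,
\[
\PP(u>z)\le(1-\tau)e^{-zf(0)/(1-\tau)}=\PP(u'>z),\qquad
\PP(u<-z)\le\tau e^{-zf(0)/\tau}=\PP(u'<-z).
\]
So there is a coupling in which
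\begin{equation}\label{eq_couple}
u\text{ lies between }0\text{ and }u' .
\end{equation}
For each $y$, the map $z\mapsto\ell(z)-\ell(z-y)$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. The same is then true of $g_t$. Therefore
\[
\Psi(b,r,\sigma')\le\E g_{(b,r,\sigma')}(u')=-\mathcal K\bigl(p_{\sigma'},p_{\sigma',r}(\cdot-b)\bigr)\le0,
\]
and $\sigma_c\le\sigma'$.

(b) We have $\Psi(b,0,\sigma)<0$ for $b\ne0$. If $\sigma>\sigma_c$, the strict monotonicity of $\sigma g_t$ gives $\Psi(b,r,\sigma)<0$ for $r>0$ as well. If $\sigma<\sigma_c$, the maximum of $\Psi(\cdot,\cdot,\sigma)$ is positive and is attained only where $r>0$. Apply these facts at $\sigma/m$, using \eqref{eq_scaling} and Theorems \ref{thm_limit} and \ref{thm_mean}.

(c) In case (H), \eqref{eq_mass} is part of Lemma \ref{lem_H}. Fix $\sigma>\sigma_c$. By Lemma \ref{lem_env} there is $\delta_0$ such that, w.h.p., $\hat\Psi\le-1$ and $\delta e^{\hat\Psi}\le C$ whenever $\delta>\delta_0$. On $\{\delta\le\delta_0\}$ we have $\Psi\le-c\delta^2$, by \eqref{eq_expand}, continuity and the strict negativity just proved. On this set $g_t(z)$ is Lipschitz in $(b,r)$ uniformly in $z$, and $|g_t|\le C\delta$. Hoeffding's inequality on a grid of mesh $1/n$ gives, w.h.p.\ and uniformly on this set,
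\[
\hat\Psi\le\Psi+C\delta\sqrt{\log n/n}+C/n\le-c\delta^2+C\log n/n .
\]
By \eqref{eq_anneal}, for any sequence $\varepsilon_n\le1$ we obtain, w.h.p.,
\[
\int_{\delta^2>\varepsilon_n}\delta\,e^{-n(R_n-R_n^*)/\sigma}\,{\rm d}\Pi\le n^Ce^{-cn\varepsilon_n}.
\]
The left side is convex in $1/\sigma$, so the bounds at the endpoints of $I$ extend to all of $I$. If $|b|\le1/n$ and $\|\Delta\|_1\le2/n$, then w.h.p.\ $n|R_n-R_n^*|\le5$. By \eqref{eq_mass}, the normalizing integral $\int e^{-n(R_n-R_n^*)/\sigma}{\rm d}\Pi$ is thus at least $e^{-Cs\log(nd)}$ throughout $I$. Take $\varepsilon_n$ to be a large multiple of $s\log(nd)/n$ and use $\cE\le C\min(\delta^2,\delta)$. The bound for the mean follows by convexity.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_mai}]
Here $\nu=3$ and $\Lambda_n=3\log(d\sqrt n)$, so (F) holds with $m=2(a-1)/(6a+3)<1/3$. Since $\E|\xi_j|<1$, Markov's inequality gives $\pi(\|\theta_{S^c}\|_1\le1/n)\ge c$. Each coordinate in $S$ lies within $1/(ns)$ of its true value with probability at least $c\varsigma^3/(ns)$. Thus \eqref{eq_mass} holds, and Theorem \ref{thm_rate} applies with $\sigma=1/\beta$.
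\end{proof}

\subsection{Proofs for the learned scale}

\begin{proof}[\bf Proof of Theorem \ref{thm_learned}]
(a) On $\{r=0\}$ we have $\Phi_m=\log(v/\sigma)-\E\ell(u-b)/\sigma$, which is largest at $b=0$, $\sigma=R^*$. If $m\Gamma>1$, then \eqref{eq_scaling} and \eqref{eq_expand} give $\Phi_m(0,r,R^*)>\Phi_m(0,0,R^*)$ for small $r>0$. Hence $r>0$ on $\cM$. In case (F) we also have $\sigma>0$ on $\cM$. Apply Theorems \ref{thm_limit} and \ref{thm_mean}.

(b) By \eqref{eq_couple}, $R^*\le\E\ell(u')=v/f(0)$, with equality only if $u=u'$ almost surely.

(c) Let $H$ be the distribution function of $\epsilon$. Then
\[
R^*(\tau)=\int\min\{(1-\tau)H(x),\tau(1-H(x))\}\,{\rm d}x,
\]
and Fubini's theorem gives $\int_0^1R^*(\tau)\,{\rm d}\tau=\frac12\int H(1-H)$. On the other hand, $\Gamma(\tau)R^*(\tau)=\tau(1-\tau)Q'(\tau)$ has integral $\int H(1-H)$. The final assertion follows from the continuity of $\Gamma$ and part (a).
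\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_cover}]
Note that $\hat\tau=\PP(u-\hat rZ\le\hat b)$, where $\hat b$ and $\hat r$ are held fixed.

(a) We have $\Phi_1(t)\le\int f\log f$, with equality exactly when $b+\sigma W+rZ$ has density $f$. Since $W$ lacks some exponential moments, equality forces $\sigma=0$, $b=\E u$ and $r={\rm sd}(u)$. Theorem \ref{thm_limit} gives $\hat b\to\E u$. The variable $u-\hat rZ$ is Gaussian with mean $\E u$ and variance at least ${\rm Var}(u)$, so $\hat\tau\to1/2$. By Jensen's inequality $R(\hat\alpha,\hat\theta)\ge\E\ell(u-\hat b)\to{\rm sd}(u)\phi(0)$, while $R^*={\rm sd}(u)\phi(z_\tau)$.

(b) Let $\kappa={\rm sd}(\epsilon)$. Then $\max\Phi_1\ge\Phi_1(\E u,\kappa,0)=-\log(\kappa\sqrt{2\pi e})$. Taking logarithms and expectations in \eqref{eq_env}, and maximizing over $T$, gives $\Phi_1(t)\le\log\{8/(e\E|u-b|)\}$. So $|b-\E u|\le(8/e)\sqrt{2\pi e}\,\kappa<13\kappa$ on $\cM$, and $|\hat b-\E u|\le13\kappa$ w.h.p. Conditioning on the sign of $Z$ gives
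\[
\hat\tau\ge\tfrac12\PP(\epsilon-\E\epsilon\le-13\kappa),\qquad
1-\hat\tau\ge\tfrac12\PP(\epsilon-\E\epsilon>13\kappa).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_alld}]
Put $D=n\wedge d$. Let $\bar\sigma=\sigma$ for a fixed scale and $\bar\sigma=R_n^*$ for a learned scale, and put $\cL^*=\cL(\alpha^*,\theta^*,\bar\sigma)$.

\emph{Step 1.} Choose $\sigma_1\in(\sigma^*,v/f(0))$. For small constants $\varepsilon,\eta>0$ put $r^2=\varepsilon D/n$ and $k=\eta\varepsilon D$. By Lemma \ref{lem_local}, $\hat\Psi(0,r,\sigma_1)\ge2cr^2-O_P(r/\sqrt n)$. Since $nr^2\to\infty$ and $\sigma g_t$ is monotone, $\hat\Psi(0,r,\bar\sigma)\ge cr^2$ w.h.p. Lemma \ref{lem_H} gives
\[
\log\frac{\cZ}{\cL^*}\ge\varepsilon D\Bigl(c-C\eta-\frac C{\eta\log(1/(2\eta\varepsilon))}\Bigr)-o_P(D),
\]
with $c,C$ independent of $\varepsilon$ and $\eta$. Choose first $\eta$ and then $\varepsilon$ small. For some $c_0>0$, w.h.p.,
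\begin{equation}\label{eq_gain}
\cZ\ge\cL^*e^{c_0D}.
\end{equation}

\emph{Step 2.} The sample $\tau$-quantile $\tilde b$ of the noise is $O_P(n^{-1/2})$. By convexity,
\[
\sum_i[\ell(u_i)-\ell(u_i-\tilde b)]\le\tilde b\sum_i\psi(u_i)=O_P(1).
\]
Hence $\sup n\hat\Phi(b,0,\sigma)\le\log\cL^*+O_P(1)$, the supremum being over admissible $(b,\sigma)$. By Lemma \ref{lem_env}, there is $\sigma_->0$ such that, w.h.p., $n\hat\Phi\le\log\cL^*$ whenever $r,\sigma\le\sigma_-$. For $\sigma\ge\sigma_-$, Lemma \ref{lem_local} gives $\hat\Phi(b,r,\sigma)\le\hat\Phi(b,0,\sigma)+Cr^2$. For small $c$, \eqref{eq_anneal} and \eqref{eq_gain} therefore give
\[
\hat\rho(r^2\le cD/n)\le n\exp\{(Cc-c_0)D+O_P(1)\}=o_P(1).
\]

\emph{Step 3.} For a fixed scale, \eqref{eq_gain} implies $\hat\rho(R_n\ge R_n^*+x)\le e^{-nx/\sigma-c_0D}$ for all real $x$. For a learned scale we have $\cL\le\cL^*(R_n^*/R_n)^n$, so $\hat\rho(R_n\ge xR_n^*)\le x^{-n}e^{-c_0D}$ for all $x>0$. Integrating either bound and using convexity gives
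\[
R_n(\hat\alpha,\hat\theta)\le\int R_n\,{\rm d}\hat\rho\le R_n^*-cD/n .
\]
Convexity also gives, w.h.p.,
\[
R_n^*-R_n(\hat\alpha,\hat\theta)\le\frac1n\sum_i\psi(u_i)(\hat b+X_i^\top\hat\Delta)\le2\sqrt{d/n}\,(|\hat b|+\hat r).
\]
Thus $(|\hat b|+\hat r)^2\ge c\min(d/n,n/d)$, and Lemma \ref{lem_local} completes the proof.
\end{proof}

\subsection{Lemmas}\label{sc_lemmas}

\begin{lemma}\label{lem_env}
With $T=\max(r,\sigma/v)$,
\begin{equation}\label{eq_env}
p_{\sigma,r}(z)\le4T^{-1}e^{-|z|/(2T)} .
\end{equation}
The function $\Phi_m$ is upper semicontinuous and has compact superlevel sets in $\cT$. W.h.p., $(1+\delta)e^{\hat\Phi}\le C$ on $\cT$. For each $M$ there is a compact subset of $\cT$ outside which, w.h.p., $\hat\Phi\le-M$.
\end{lemma}

\begin{proof}
The densities of $\sigma W$ and $rZ$ are bounded by $a^{-1}e^{-|z|/a}$ with $a=\sigma/v$ and $a=r$, respectively. Let $a$ be the smaller of these two numbers; the case $a=0$ is immediate. The convolution is at most
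\[
\frac1{Ta}\int e^{-|z-y|/(2T)-|y|/a}\,{\rm d}y\le\frac{e^{-|z|/(2T)}}{Ta}\int e^{-|y|/(2a)}\,{\rm d}y,
\]
which gives \eqref{eq_env}. W.h.p., $n^{-1}\sum_i|u_i-b|\ge c(1+|b|)$ for all $b$, by the uniform law of large numbers for bounded $b$ and the triangle inequality for large $b$. The same bound holds for $\E|u-b|$. Hence both $\hat\Phi$ and $\Phi_m\le\Phi_1$ are at most $\log(4/T)-c(1+|b|)/T$. This function has compact superlevel sets, and its exponential is at most $C/(1+\delta)$. Upper semicontinuity follows from Fatou's lemma, together with the bound $\E_Zp_\sigma(z-rZ)^m\le C\sigma^{1-m}/r$ when $m<1$ and $\sigma\downarrow0$.
\end{proof}

For $n\ge2$ the same bounds hold almost surely with a random $c$. So the posterior and its mean exist almost surely.

\begin{lemma}\label{lem_local}
We have $c\min(\delta^2,\delta)\le\cE\le C\min(\delta^2,\delta)$. For $\sigma>0$,
\[
\sigma\Psi(t)\le-\cE+\frac{r^2}{2\sigma},\qquad p_{\sigma,r}\le e^{r^2/(2\sigma^2)}p_\sigma .
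\]
For fixed $\sigma$, $g_t(z)$ is Lipschitz in $(b,r)$ on bounded sets, uniformly in $z$, and as $\delta\to0$,
\begin{equation}\label{eq_expand}
\Psi(t)=-\frac{f(0)}{2\sigma}\Bigl\{b^2+\Bigl(1-\frac v{\sigma f(0)}\Bigr)r^2\Bigr\}+o(\delta^2).
\end{equation}
\end{lemma}

\begin{proof}
The function $G(y)=\E\ell(u-y)-R^*=\int_0^y(\PP(u\le x)-\tau)\,{\rm d}x$ is convex and $1$-Lipschitz, and $G(y)\sim f(0)y^2/2$ at zero. Hence $G(y)\asymp\min(y^2,|y|)$. The first claim follows because $\cE=\E G(b+rZ)$ and $\PP(|b+rZ|\ge\delta)\ge\PP(Z\ge1)$.

Put $V=[\ell(z)-\ell(z-b-rZ)]/\sigma$, which is $(r/\sigma)$-Lipschitz in $Z$. Gaussian concentration gives $g_t(z)\le\E_ZV+r^2/(2\sigma^2)$. This yields the first inequality, and also the second since $\E_ZV\le0$ when $b=0$. The Lipschitz property follows by differentiation, using $|V|\le\delta(1+|Z|)/\sigma$. The same bound gives $g_t(z)=\E_ZV+\frac12{\rm Var}_ZV+O(\delta^3)$ uniformly in $z$. Now take $z=u$. Then $\E V=-\cE/\sigma=-f(0)(b^2+r^2)/(2\sigma)+o(\delta^2)$. Also $V=\psi(u)(b+rZ)/\sigma$ unless $|u|\le\delta(1+|Z|)$. Dominated convergence gives $\E\,{\rm Var}_ZV=vr^2/\sigma^2+o(\delta^2)$.
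\end{proof}

In case (F), put $p=\pi(|\theta_1|>n^{-1/2})\le Ce^{-\Lambda_n}$. Choose $\nu'$ with $m\nu<\nu'<\min(\nu,2)$. Then
\begin{equation}\label{eq_small}
dp^{m'}=o(n)\ \text{ for every }m'>m,\qquad
d\,\E_\pi\bigl[\theta_1^2;|\theta_1|\le n^{-1/2}\bigr]\le C\frac dn(\varsigma\sqrt n)^{\nu'}\to0 .
\end{equation}

\begin{lemma}[Upper bound]\label{lem_up}
Let $F(u,y)$ be measurable and Lipschitz in $y$ uniformly in $u$, with $F(u,0)$ bounded. Define $\Phi_m^F$ by inserting the factor $e^{mF(u,b+rZ)}$ inside $\E_Z$ in \eqref{eq_Phi}. Let $t_0=(b_0,r_0,\sigma_0)\in\cT$, and take $F=0$ if $\sigma_0=0$. For every real $a>\Phi_m^F(t_0)$ there is a neighbourhood $N$ of $t_0$ such that, w.h.p.,
\[
\int_{t\in N}\cL\exp\Bigl\{\sum_iF(u_i,b+X_i^\top\Delta)\Bigr\}{\rm d}\Pi\le e^{na}.
\]
\end{lemma}

\begin{proof}
Let $N=\{t:\|t-t_0\|_\infty<\eta\}$ with $\eta$ small.

\emph{Step 1: a partition in case (F).} Let $J=\{j\notin S:|\theta_j|>n^{-1/2}\}$, and let $\zeta$ be the restriction of $\theta$ to $(S\cup J)^c$. The variables $n\zeta_j^2$ are independent and lie in $[0,1]$. By Chernoff's bound and \eqref{eq_small},
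\[
\pi(\|\zeta\|>\eta/4)\le\bigl(16e\,\E_\pi\|\zeta\|^2/\eta^2\bigr)^{n\eta^2/16}=e^{-nM_n},\qquad M_n\to\infty .
\]
The $\E_X$-mean of the integrand is at most $C^n$ on $N$, so this event can be discarded. For each $J$, split the ball of radius $r_0+1$ in $\R^{S\cup J}$ into at most $C_\eta^{s+|J|}$ pieces of diameter at most $\eta/2$. Classify the remaining $\Delta$ by $J$ and by the piece containing $\Delta_{S\cup J}$. The resulting cells $B$ have diameter at most $\eta$ and prior mass at most $p^{|J|}$. For $m'\in(m,1)$, \eqref{eq_small} gives
\begin{equation}\label{eq_cells}
\sum_B\pi(B)^{m'}\le C_\eta^s(1+C_\eta p^{m'})^d=e^{o(n)} .
\end{equation}
Let $I_B$ be the part of the integral coming from $B$. For each cell that contributes, there is a unit vector $e$ with $\|\Delta-r_0e\|\le2\eta$ on $B$. Below, $C$ does not depend on $\eta$.

\emph{Step 2: $\sigma_0>0$.} Put $Z_i=X_i^\top e$ and $H(u,z)=\log p_{\sigma_0}(u-b_0-r_0z)+F(u,b_0+r_0z)$. The logarithm of the $i$th factor of the integrand is at most
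\[
H(u_i,Z_i)+C|X_i^\top(\Delta-r_0e)|+C\eta(1+|u_i|+|Z_i|).
\]
Take the expectation given $(u_i,Z_i)_i$, which absorbs the middle term into the last one. Conditional Jensen's inequality then gives
\[
\E_XI_B^{m'}\le\pi(B)^{m'}\prod_i\E_Z\exp\bigl\{m'H(u_i,Z)+C\eta(1+|u_i|+|Z|)\bigr\}.
\]
Use $(\sum_BI_B)^{m'}\le\sum_BI_B^{m'}$, \eqref{eq_cells}, Markov's inequality and the law of large numbers. The resulting bound on $n^{-1}\log\sum_BI_B$ tends to $\Phi_m^F(t_0)$ as $\eta\downarrow0$ and $m'\downarrow m$, by dominated convergence. In case (H) no partition is needed: take $m'=1$, apply Fubini's theorem, and use $e=\Delta/\|\Delta\|$ for each $\Delta$.

\emph{Step 3: $\sigma_0=0$.} Here $r_0>0$. In case (H), use \eqref{eq_anneal}, the law of large numbers and the monotone convergence $\E\sup_N\log p_{\sigma,r}(u-b)\downarrow\Phi_1(t_0)$. In case (F), choose a unit vector $e'$ at an acute angle to $e$ whose sine is $4\eta/r_0$. On $B$ we have $|e'^\top\Delta-r_0|\le6\eta$, and the component of $\Delta$ orthogonal to $e'$ has norm $r'\in[2\eta,6\eta]$. Given $Z_i=X_i^\top e'$, the $i$th factor has mean
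\[
p_{\sigma,r'}\bigl(u_i-b-(e'^\top\Delta)Z_i\bigr)\le\frac C\eta\exp\Bigl\{-\frac{|u_i-b_0-r_0Z_i|}{C\eta}+C|Z_i|\Bigr\},
\]
by \eqref{eq_env}. The $m'$th moment of the right side over $Z_i$ is at most $C\eta^{1-m'}$. Hence $\E_XI_B^{m'}\le\pi(B)^{m'}(C\eta^{1-m'})^n$. Fix $m'\in(m,1)$, sum over $B$, and take $\eta$ small.
\end{proof}

\begin{lemma}[Lower bound in case (F)]\label{lem_F}
For each $t\in\cT$ with $r,\sigma>0$, we have $\log\cZ\ge n\Phi_m(t)-o_P(n)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a controlled random walk.} Fix $\varepsilon>0$ and put $\tilde\ell=\E\ell(\cdot+\varepsilon Z)$, so that $\ell\le\tilde\ell\le\ell+\varepsilon$. For an integer $K$ put $\eta=r/\sqrt K$ and
\[
U_l(z)=\log\E\exp\bigl\{-m\tilde\ell(z-\eta\sqrt{K-l}\,Z)/\sigma\bigr\},\qquad0\le l\le K .
\]
The first two derivatives of $U_l$ are bounded uniformly in $l$ and $K$. With independent standard normals $Z_l$, define
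\[
z_0=u-b,\qquad a_l=-\eta U_l'(z_{l-1}),\qquad z_l=z_{l-1}-\eta(Z_l+a_l).
\]
Taylor expansion gives, uniformly in $z$,
\begin{align*}
U_{l-1}(z)=\log\E e^{U_l(z-\eta Z)}&=\E U_l(z-\eta Z)+\tfrac12\eta^2U_l'(z)^2+O(\eta^3),\\
\E[U_l(z_l)\mid z_{l-1}=z]&=\E U_l(z-\eta Z)+\eta^2U_l'(z)^2+O(\eta^3).
\end{align*}
Subtracting and summing over $l$ gives $\E U_K(z_K)-\frac12\sum_l\E a_l^2=\E U_0(z_0)+O(K^{-1/2})$. For a sufficiently large $K$, which we now fix,
\begin{equation}\label{eq_control}
\E\log p_\sigma(z_K)-\frac1{2m}\sum_l\E a_l^2\ge\Phi_m(t)-2\varepsilon/\sigma .
\end{equation}
Each $\E a_l^2$ is positive, because $z_{l-1}$ has a density and $U_l$ is analytic and nonconstant.

\emph{Step 2: realizing the walk with columns of $\X$.} Put
\[
J=\lfloor d/n\rfloor,\qquad k_l=\Bigl\lceil\frac{n\,\E a_l^2}{2\log J}\Bigr\rceil,\qquad k=\sum_lk_l .
\]
Then $k_l\to\infty$ and $k=o(n)$. Choose $k$ disjoint groups of $J$ indices in $S^c$ and assign $k_l$ groups to stage $l$. Start from $\mathbf z_0=(u_i-b)_i$. Suppose that the earlier stages have produced $\mathbf z_{l-1}\in\R^n$, whose coordinates are independent copies of $z_{l-1}$. Let $\mathbf a_l=-\eta U_l'(\mathbf z_{l-1})$ coordinatewise, and $e=\mathbf a_l/\|\mathbf a_l\|$.

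In each group of stage $l$, select the column having the largest inner product with $e$. Let $w_l$ equal $k_l^{-1/2}$ on the selected indices and zero elsewhere. The selection uses only projections on $e$. Thus, with an auxiliary standard normal $Z_l'$, the vector
\[
\mathbf Z_l=(I-ee^\top)\X w_l+Z_l'e
\]
is standard Gaussian and independent of the noise and the earlier stages. Put $\mathbf z_l=\mathbf z_{l-1}-\eta(\mathbf Z_l+\mathbf a_l)$. A maximum of $J$ independent standard normals has mean $(1+o(1))\sqrt{2\log J}$ and variance at most one. Hence
\[
e^\top\X w_l=(1+o_P(1))\sqrt{2k_l\log J}=\|\mathbf a_l\|+o_P(\sqrt n),
\]
and $\|\X w_l-\mathbf Z_l-\mathbf a_l\|=o_P(\sqrt n)$. The residual vector of $(\alpha^*+b,\theta^\#)$, where $\theta^\#=\theta^*+\eta\sum_lw_l$, is therefore within $o_P(\sqrt n)$ of $\mathbf z_K$. It follows that
\begin{equation}\label{eq_fit}
\log\cL(\alpha^*+b,\theta^\#,\sigma)=n\,\E\log p_\sigma(z_K)+o_P(n).
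\end{equation}

\emph{Step 3: prior mass.} Let $B=\{\|\theta-\theta^\#\|_\infty\le n^{-1/2}\}$. The prior density of a coordinate at $y$ is at least $c\varsigma^\nu(\varsigma+|y|)^{-\nu-1}$. A selected coordinate of $\theta^\#$ is of order $\sqrt{\Lambda_n/n}$, so it contributes a factor of at least $ce^{-\Lambda_n}\Lambda_n^{-(\nu+1)/2}$ to $\pi(B)$. The coordinates in $S$ contribute at least $e^{-Cs\log(nd)}$, and the others at least $(1-p)^d=e^{-o(n)}$. Thus
\begin{equation}\label{eq_cost}
\log\pi(B)\ge-k\Lambda_n-o(n)=-\frac n{2m}\sum_l\E a_l^2-o(n).
\end{equation}

Let $T$ be the union of $S$ and the selected indices. An $n\times j$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt j+x$ with probability at most $e^{-x^2/2}$. Since $\log\binom dk=O(n)$, a union bound gives $\|\X_T\|_{\rm op}\le C\sqrt n$ w.h.p. Under $\pi(\cdot\mid B)$ we have $\|(\theta-\theta^\#)_T\|^2\le(k+s)/n\to0$. The other coordinates are independent and centred, with total variance tending to zero by \eqref{eq_small}. Therefore $\int\|\X(\theta-\theta^\#)\|^2\pi({\rm d}\theta\mid B)=o_P(n)$. By Jensen's inequality and the Lipschitz property of $\ell$,
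\[
\log\int\cL(\alpha^*+b,\theta,\sigma)\,\pi({\rm d}\theta)\ge\log\pi(B)+\log\cL(\alpha^*+b,\theta^\#,\sigma)-o_P(n).
\]
Combine this with \eqref{eq_nuis} and \eqref{eq_control}--\eqref{eq_cost}, and let $\varepsilon\downarrow0$.
\end{proof}

\begin{lemma}[Lower bound in case (H)]\label{lem_H}
In case (H), \eqref{eq_mass} holds. Moreover there is $c_1>0$ with the following property. Let $8\le k\le c_1d$ and $0\le r\le\sqrt k$. Let $(b,\sigma)$ be admissible, possibly depending on the noise, and lie in a fixed compact subset of $\R\times(0,\infty)$. With $N=nr^2/\sigma^2$, w.h.p.
\[
\log\cZ\ge n\hat\Phi(t)-\frac{N(2N+k)}{k\log(d/(2k))}-C\bigl(k+s\log(nd)\bigr)-O_P(\sqrt N).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a diffuse part of the prior.} Put $d'=d-s\ge d/2$ and $V(M)=M^{-2}\E[\xi_1^2\mid|\xi_1|\le M]$. On $[2,\infty)$ this function is continuous, and $cM^{-\nu}\le V(M)\le CM^{-\nu'}$ for any fixed $\nu'\in(0,\min(\nu,2))$. If $c_1$ is small, there is thus $M\in[2,d^C]$ with $V(M)=k/d'$. For this $M$ we have $\PP(|\xi_1|>M)\le Ck/d'$.

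Write $\xi=(\xi_j)_{j\notin S}$. The event $\|\xi\|_\infty\le M$ has probability at least $e^{-Ck}$. Given this event, $\|\xi\|^2$ has mean $kM^2$ and variance at most $kM^4$, so $\|\xi\|^2\ge kM^2/2$ with probability at least $1/2$. Let $\mu$ be the law of $w=\xi/\|\xi\|$ given both events, extended by zero on $S$. Require in addition that
\[
\varsigma-\frac r{\|\xi\|}\in\Bigl[\frac1{4ndM},\frac1{2ndM}\Bigr],\qquad
\max_{j\in S}|\theta_j-\theta_j^*|\le\frac1{2ns}.
\]
Such a $\varsigma$ lies in $[(nd)^{-C},1]$. Hence these requirements have probability at least $e^{-Cs\log(nd)}$ given $\xi$. They imply $\|\Delta-rw\|_1\le1/n$. Taking $r=0$ and $k=8$ proves \eqref{eq_mass}. In general, \eqref{eq_nuis} gives, w.h.p.,
\begin{equation}\label{eq_diffuse}
\log\cZ\ge\log\int\prod_ip_\sigma(u_i-b-rX_i^\top w)\,\mu({\rm d}w)-C\bigl(k+s\log(nd)\bigr).
\end{equation}

Put $\chi=\log(d'/k)$. Any $w'$ in the support of $\mu$ has $\|w'\|_\infty\le\sqrt{2/k}$. Given $\|\xi\|_\infty\le M$, the variables $y_j=\chi\sqrt{k/2}\,w_j'\xi_j/M$ are independent, symmetric and bounded by $\chi$. Since $\cosh y\le1+y^2e^\chi/\chi^2$ for $|y|\le\chi$, we get $\E e^{\pm\sum_jy_j}\le e^{k/2}$. On $\{\|\xi\|^2\ge kM^2/2\}$ we have $|\sum_jy_j|\ge k\chi|w^\top w'|/2$. Therefore
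\begin{equation}\label{eq_overlap}
\int e^{k\chi|w^\top w'|/2}\,\mu({\rm d}w)\le4e^{k/2}\le e^k .
\end{equation}

\emph{Step 2: interpolation.} We may assume $r>0$. Condition on the noise. For $q\in[0,1]$ put
\[
U_q=\log p_{\sigma,r\sqrt{1-q}},\qquad
H_q(w)=\sum_iU_q(u_i-b-r\sqrt q\,X_i^\top w),\qquad
\varphi(q)=\E_X\log\int e^{H_q}{\rm d}\mu .
\]
The function $\varphi$ is continuous, $\varphi(0)=n\hat\Phi(t)$, and $\varphi(1)$ is the mean of the logarithm of the integral in \eqref{eq_diffuse}. Let $\mu_q\propto e^{H_q}\mu$, and let $\langle\cdot\rangle$ denote the mean over independent $w,w'\sim\mu_q$. Write $U_{q,i}'(w)$ for $U_q'$ evaluated at the $i$th argument of $H_q(w)$. The heat equation gives $\partial_qU_q=-\frac{r^2}2(U_q''+U_q'^2)$. After Gaussian integration by parts in $\X$, the terms containing $U_q''+U_q'^2$ cancel. For $0<q<1$ this leaves
\[
\varphi'(q)=-\frac{r^2}2\,\E_X\Bigl\langle w^\top w'\sum_iU_{q,i}'(w)U_{q,i}'(w')\Bigr\rangle\ge-\frac N2\,\E_X\langle|w^\top w'|\rangle,
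\]
because $|U_q'|\le1/\sigma$.

The mean $\E_XH_q(w)$ does not depend on the unit vector $w$. Put $\bar H=H_q-\E_XH_q$. Gaussian concentration gives $\E_Xe^{2\bar H(w)}\le e^{2N}$, and Jensen's inequality gives $\E_X\log\int e^{\bar H}{\rm d}\mu\ge0$. Recall the Donsker--Varadhan inequality $\langle G\rangle\le\mathcal K(\mu_q,\mu)+\log\int e^G{\rm d}\mu$. With $G=2\bar H$ it yields
\[
2\E_X\mathcal K(\mu_q,\mu)\le2\E_X\langle\bar H\rangle\le\E_X\mathcal K(\mu_q,\mu)+2N,
\]
so $\E_X\mathcal K(\mu_q,\mu)\le2N$. A second application, using \eqref{eq_overlap}, gives $\E_X\langle|w^\top w'|\rangle\le2(2N+k)/(k\chi)$. Hence
\[
\varphi(1)\ge n\hat\Phi(t)-\frac{N(2N+k)}{k\chi}.
\]
Finally, $\log\int e^{H_1}{\rm d}\mu$ is $\sqrt N$-Lipschitz in $\X$, so its variance given the noise is at most $N$. Together with \eqref{eq_diffuse} and $\chi\ge\log(d/(2k))$, this proves the lemma.
\end{proof}

\end{document}
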